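\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\BS}{\mathrm{BS}^{\mathrm{exc}}}

\title{Discrimination, Ranking, and the Brier Score:\\
A Computational Barrier for Doubly Monotone Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A score matrix can be judged by its thresholded decisions, by the rankings in
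its rows and columns, and by its Brier score. We ask whether one efficient
learner can be statistically optimal for all three. The setting is the basic
nonparametric model in which both axes can be ranked: an $n\times n$ matrix of
label probabilities that is monotone after an unknown reordering of its rows
and columns. For discrimination and ranking, sorting by row and column sums
suffices. For the Brier score, exhaustive search attains excess risk $n^{-1}$
up to logarithms, whereas the best polynomial-time rate known to us is
$n^{-5/6}$. Whether a gap is unavoidable has been asked for a decade.
We prove that it is unavoidable for low-degree polynomials, a standard model
of efficient estimation. For an explicit constant $\delta>0$, every estimator
of degree at most $n^{\delta}$ has excess Brier score at least
$n^{-1+2\delta}$, even if each label is observed $n^{\delta}$ times. The same
bound holds for strongly stochastically transitive tournaments. The proof hides
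a sparse signal behind monotone decoys that cancel its moments on all small
trees. The constant $\delta$ is small, and we do not determine the best
efficient exponent.
\end{abstract}

\noindent\textbf{Keywords:} Brier score, ranking, isotonic regression,
permutation-based models, stochastic transitivity, low-degree polynomials,
computational--statistical gap

% ============================================================
\section{Introduction}
\label{sec:intro}

A matrix of predicted probabilities is put to several uses. Its entries are
thresholded to make decisions, its rows order the labels of each example, its
columns order the examples of each label, and its values are read as forecasts.
\citet{prati2026} place the corresponding measures in one matrix formalism,
with a duality between row and column rankings and an isotonic decomposition of
the Brier score. They close by asking what a learning procedure can guarantee
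for calibration, ranking and discrimination at once.

We study this question under the single assumption that both rankings exist:
all rows agree on the order of the labels, and all columns agree on the order of
the examples. Neither order is known, and no parametric form is imposed. This is
the double monotonicity model of psychometrics \citep{mokken1971}. It also
describes annotators or classifiers of varying skill facing items of varying
difficulty \citep{shah2021crowd}, and its skew-symmetric version is the strong
stochastic transitivity (SST) model of pairwise comparisons.

Least squares over all pairs of orders has excess Brier score of order $n^{-1}$,
up to logarithms, and this is optimal. \citet{shah2017} asked whether that rate
can be reached in polynomial time. Efficient rates have since improved from
$n^{-1/2}$ to $n^{-3/4}$ and then to $n^{-5/6}$, and the gap has been shown to
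disappear in several neighbouring problems (Section~\ref{sec:related}). To our
knowledge, no computational lower bound on the worst-case risk was available,
either by reduction or in a restricted model of computation.

Our results are the following.
\begin{itemize}
\item \emph{A polynomial gap for the Brier score.} With $\delta=1/20000$, every
estimator whose entries are polynomials of degree at most $n^{\delta}$ in the
observed labels has excess Brier score at least $n^{-1+2\delta}$
(Theorem~\ref{thm:main}). This is the main result.

\item \emph{The same gap for tournaments.} The bound carries over to the SST
model (Corollary~\ref{cor:sst}). Within the low-degree framework, this answers
the question of \citet{shah2017} in the negative.

\item \emph{A separation between the criteria.} A classical sorting estimator is
optimal, up to logarithms, for discrimination and for Mann--Whitney ranking on
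both axes, and its reliability error is already $O(n^{-1}\log n)$
(Proposition~\ref{prop:easy}). What it lacks is resolution.
\end{itemize}

Theorem~\ref{thm:main} is unconditional, but it concerns a restricted class of
estimators. Its extension to all polynomial-time algorithms rests on the
low-degree heuristic and is not proved here.

Sections~\ref{sec:background} and~\ref{sec:related} give the model and the
earlier work. Section~\ref{sec:easy} treats the criteria that sorting handles.
Section~\ref{sec:prior} constructs the hard distribution, and
Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:synthesis}
compares the criteria, and Section~\ref{sec:conclusion} lists open problems.

% ============================================================
\section{Background: Doubly Monotone Label Matrices}
\label{sec:background}

\subsection{The Model}

\begin{definition}[Doubly monotone matrices]
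The class $\cP_n$ consists of the matrices $P\in[0,1]^{n\times n}$ that become
non-decreasing along every row and every column after some permutation of the
rows and some permutation of the columns. The learner observes $N$ label
matrices $Y^{(1)},\dots,Y^{(N)}$, with independent entries
$Y^{(l)}_{ij}\sim\mathrm{Ber}(P_{ij})$, and outputs a score matrix $\hat P$.
\end{definition}

\begin{example}[Skill and difficulty]
For any non-decreasing $F:\mathbb{R}\to[0,1]$ and any reals $a_i,b_j$, the
matrix $P_{ij}=F(a_i+b_j)$ lies in $\cP_n$. A logistic $F$ gives the Rasch
model. The full class is much larger: two adjacent rows may differ on a few
columns only.
\end{example}

\subsection{The Three Criteria}

Each criterion is the expected loss on a fresh label matrix, minus the expected
loss of $P$ itself, averaged over cells.

\begin{definition}[Excess risks]
For a threshold $\theta\in(0,1)$ and a non-increasing weight
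$w:\{1,\dots,n\}\to[0,1]$, put
\begin{align*}
\mathrm{Disc}_\theta(\hat P)
 &=\frac1{n^2}\sum_{i,j}|P_{ij}-\theta|\,
   \bigl|\one[\hat P_{ij}>\theta]-\one[P_{ij}>\theta]\bigr|,\\
\mathrm{Rank}^{\mathrm{row}}_w(\hat P)
 &=\frac1{n^2}\sum_{i,j}P_{ij}
   \Bigl(w\bigl(\mathrm{rank}^{P}_i(j)\bigr)
        -w\bigl(\mathrm{rank}^{\hat P}_i(j)\bigr)\Bigr),\\
\BS(\hat P)&=\frac1{n^2}\sum_{i,j}(\hat P_{ij}-P_{ij})^2 .
\end{align*}
Here $\mathrm{rank}^{Q}_i(j)$ is the position of $j$ when row $i$ of $Q$ is
sorted downwards, with ties broken by index. The column version
$\mathrm{Rank}^{\mathrm{col}}_w$ is defined by transposition.
\end{definition}

The first line corresponds to the cost
$\theta\,\mathrm{FP}+(1-\theta)\,\mathrm{FN}$. In the second, the weight
$w(s)=1/\log_2(s+1)$ gives raw DCG, and $w(s)=1-s/n$ gives the Mann--Whitney
count behind AUC. For the third, let $\bar P_{ij}$ be the mean of $P$ over the
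cells that receive the same score as $(i,j)$. The decomposition of
\citet{murphy1973} then reads
\[
\BS(\hat P)
=\underbrace{n^{-2}\|\hat P-\bar P\|_F^2}_{\mathrm{REL}(\hat P)}
+\underbrace{n^{-2}\|P-\bar P\|_F^2}_{\text{lost resolution}} .
\]

\subsection{The Statistical Benchmark}

For $N=1$, the least-squares projection of $Y^{(1)}$ onto $\cP_n$ satisfies
\begin{equation}
\sup_{P\in\cP_n}\E\,\BS(\hat P)=O\bigl(n^{-1}\log^3n\bigr),
\label{eq:benchmark}
\end{equation}
and every estimator has worst-case risk $\Omega(n^{-1})$. The same holds for SST
matrices \citep{shah2017,shah2019rank,mao2020}. We use these results only for
comparison.

\subsection{Low-Degree Estimators}

\begin{definition}[Degree of an estimator]
An estimator has \emph{degree at most $k$} if each $\hat P_{ij}$ is a real
polynomial of degree at most $k$ in the observed labels. The coefficients are
arbitrary and may be tailored to the distribution of $P$.
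\end{definition}

In many planted problems, polynomials of logarithmic degree match the best known
polynomial-time methods, including spectral and message-passing algorithms.
Failure at degree $k$ is therefore taken as evidence that time roughly $e^{k}$
is needed \citep{kunisky2019,schramm2022}. The heuristic has exceptions,
notably in problems with algebraic structure \citep{zadik2022,buhai2025}.

% ============================================================
\section{Related Work}
\label{sec:related}

Three lines of research bear on our result.

\subsection{Relations Between Evaluation Criteria}

\citet{narasimhan2013} give regret transfers between classification, bipartite
ranking and probability estimation, using isotonic regression to turn a ranking
into probabilities. \citet{dimitriadis2021} base a decomposition of proper
scores on the same fit, and \citet{prati2026} apply it to the rows and columns
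of a label matrix. In these constructions the order is supplied by a given
scorer. Here both orders must be learned from the labels.

\subsection{Permutation-Based Models}

We quote rates up to factors $n^{o(1)}$. \citet{chatterjee2015} introduced the
estimation problem for tournaments. The efficient rate $n^{-1/2}$ is due to
\citet{shah2017} and \citet{chatterjee2019}, the rate $n^{-3/4}$ to
\citet{mao2020}, and the rate $n^{-5/6}$ to \citet{liu2020} and
\citet{pilliat2024}. The later works allow repeated observations of a cell, as
our lower bound does.

Several variants have no gap. The rate $n^{-1}$ is efficiently attainable when
one of the two orders is known \citep{liu2020,pilliat2023}. Minimax rates are
also efficiently attainable when only one axis is monotone \citep{pilliat2024},
and for estimating a level set of a doubly monotone matrix \citep{graf2024}.

The closest hardness result is that of \citet{shah2019bern}. Under the planted
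clique conjecture, they show that efficient estimators cannot adapt optimally to
simple SST matrices. That result concerns rates faster than $n^{-1}$ on
subclasses and leaves the worst-case rate open.

\subsection{Low-Degree Lower Bounds}

Low-degree lower bounds for estimation, and the cumulant recursion that we use,
originate with \citet{schramm2022}. We follow \citet{sohn2025} in building a
dual certificate from orthogonal functions of both the latent variables and the
noise. Expressing norms through two independent copies of the signal is standard
\citep{kunisky2019}. Related applications include graphon estimation
\citep{luo2024} and seriation \citep{even2025}. Concealing a hidden direction by
matching moments is the idea behind the statistical-query bounds of
\citet{diakonikolas2017}. Our contribution is a hard family inside $\cP_n$,
together with a way to match moments on both axes without breaking either order.

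% ============================================================
\section{Discrimination, Ranking, and Reliability: Sorting Suffices}
\label{sec:easy}

Let $N=1$ and $Y=Y^{(1)}$. Sort the rows and the columns of $Y$ by their sums,
cut each axis into $\lceil\sqrt n\rceil$ intervals of nearly equal length, and
let $\hat P^{\mathrm{sort}}$ be the mean of $Y$ on each resulting block. This is
a variant of the estimator of \citet{chatterjee2019}. Its analysis uses standard
arguments and is given in Appendix~\ref{app:easy}.

\begin{proposition}[Guarantees of sorting]
\label{prop:easy}
Uniformly over $P\in\cP_n$, $\theta$ and $w$, the expectations of
$\mathrm{Disc}_\theta$, $\mathrm{Rank}^{\mathrm{row}}_w$ and
$\mathrm{Rank}^{\mathrm{col}}_w$ at $\hat P^{\mathrm{sort}}$ are
$O(\sqrt{n^{-1}\log n})$, and
$\E\,\mathrm{REL}(\hat P^{\mathrm{sort}})=O(n^{-1}\log n)$. For $\theta=1/2$
and $w(s)=1-s/n$, each of the first three criteria has worst-case expectation
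$\Omega(n^{-1/2})$ for every estimator.
\end{proposition}

% ============================================================
\section{The Brier Score: A Hard Distribution}
\label{sec:prior}

\begin{theorem}[Low-degree barrier]
\label{thm:main}
Let $\delta=1/20000$. For every sufficiently large $n$ there is a distribution
on $\cP_n$ with the following property. If $N,k\le n^{\delta}$, then every
estimator of degree at most $k$ based on $N$ label matrices satisfies
\[
\E\,\BS(\hat P)\;\ge\;n^{-1+2\delta},
\]
where the expectation is over $P$ and the labels.
\end{theorem}

The idea is as follows. The matrix is divided into blocks, and a hidden sparse
pattern $A$ marks some blocks as active. A few rows and columns are special, and
$P$ is raised where a special row meets a special column in an active block.
Summing a row over its active blocks would reveal whether it is special, but
summing over all blocks does not. The pattern itself would leak through simple
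statistics, such as the variance of the row sums in a block. We remove that leak
with decoy rows and columns whose frequencies depend on $A$.

\subsection{Parameters}

Let $x$ be a large integer. All constants in $O(\cdot)$ are absolute. Put
\begin{gather*}
D=x^{49},\qquad q=x^{-23},\qquad h=\frac1{20D},\qquad \alpha=D^{-175},\\
\eta=\alpha h,\qquad \gamma=\eta D^{-25},\qquad g=x^{25}D^{351}.
\end{gather*}
Until Section~\ref{sec:finish} we take $n=Dg=x^{17273}$ and $1\le N,k\le x$.
We shall use the identities
\begin{equation}
q^2D=x^3,\qquad nq\eta^2=\frac{x^2}{400},\qquad n\alpha^2=x^{123}.
\label{eq:params}
\end{equation}
The rows are split into $D$ known groups of size $g$, and so are the columns. A
\emph{block} is a pair $b=(I,J)\in\{0,\dots,D-1\}^2$ of groups. The hidden
pattern $A=(A_b)$ has independent $\mathrm{Ber}(q)$ entries. For vectors indexed
by blocks we write $|\nu|=\sum_b\nu_b$, $z^\nu=\prod_bz_b^{\nu_b}$ and
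$\binom z\nu=\prod_b\binom{z_b}{\nu_b}$, with $0^0=1$.

\subsection{Decoy Types}

Let $\mathcal A=\{a\in\mathbb{Z}_{\ge0}^{D^2}:|a|\le6\}$ and
$K_0=|\mathcal A|\le D^{12}$.

\begin{lemma}[Truncated Newton interpolation]
\label{lem:newton}
For each $z\in\mathbb{Z}_{\ge0}^{D^2}$ there are reals $\ell_a(z)$,
$a\in\mathcal A$, such that $\sum_a|\ell_a(z)|=O((1+|z|)^6)$ and, for every
multi-index $\nu$,
\[
0\le\sum_{a\in\mathcal A}\ell_a(z)\,a^\nu\le z^\nu .
\]
The second inequality is an equality when $|\nu|\le6$.
\end{lemma}

\begin{proof}
For any function $\varphi$ on $\mathbb{Z}_{\ge0}^{D^2}$, Newton's formula gives
\[
\varphi(z)=\sum_{\beta}\binom z\beta\nabla^\beta\varphi(0),\qquad
\nabla^\beta\varphi(0)=\sum_{a\le\beta}(-1)^{|\beta|-|a|}\binom\beta a\varphi(a).
\]
Keep the terms with $|\beta|\le6$, and let $\ell_a(z)$ be the resulting
coefficient of $\varphi(a)$. Then
$\sum_a|\ell_a(z)|\le\sum_{s\le6}2^s\binom{|z|}s$. For $\varphi(a)=a^\nu$, the
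number $\nabla^\beta\varphi(0)$ is the product over $b$ of the number of
surjections from a set of size $\nu_b$ onto a set of size $\beta_b$. So every
term of Newton's formula is non-negative, and the terms with $|\beta|>|\nu|$
vanish.
\end{proof}

\begin{example}[One variable, order two]
Truncating at order two with $z=4$ puts the weights $(3,-8,6)$ on the points
$(0,1,2)$. Their moments of orders $0,1,2$ are $1,4,16$, as for the point $4$,
and their third moment is $40\le4^3$. A large point is thus imitated by a signed
combination of small ones.
\end{example}

Let $L=1000$ and $K=(L+1)K_0$, and list $\mathcal A$ as $a(1),\dots,a(K_0)$.

\begin{definition}[Types]
The types are $0,1,\dots,K+1$. Type $0$ is \emph{inert}, types $1,\dots,K$ are
\emph{decoys}, and type $\star=K+1$ is \emph{special}. Each type $c$ has a
vector $\Gamma_c$ indexed by blocks and a level $r_c$:
\begin{gather*}
\Gamma_0=0,\qquad
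\Gamma_{lK_0+s}=\gamma\,a(s)\quad(0\le l\le L,\ 1\le s\le K_0),\qquad
\Gamma_\star=\eta A,\\
r_0=0,\qquad r_c=(K+c)\sqrt{24\gamma}\quad(1\le c\le K+1).
\end{gather*}
\end{definition}

Put $\sigma=r_\star^2$. Since $\sigma=O(D^{24}\gamma)=O(\eta/D)$, for large $x$
we have
\begin{equation}
6\gamma\le\sigma\le q\eta\le h .
\label{eq:sigma}
\end{equation}

\begin{lemma}[Type frequencies]
\label{lem:freq}
Let $p^0_0=\frac12$, $p^0_c=\frac1{2K}$ for decoys $c$, and $p^0_\star=0$. For
each $A$ there is a distribution $p^A$ on types with $p^A_0=\frac12$,
$p^A_\star=\alpha$ and $p^A_c\ge\frac1{4K}$ for decoys $c$, such that the
moments
\[
\mu^A(\nu,t)=\sum_cp^A_c\,\Gamma_c^\nu r_c^t,\qquad
\mu^0(\nu,t)=\sum_cp^0_c\,\Gamma_c^\nu r_c^t
\]
satisfy, for all $\nu$ and all integers $0\le t\le L$,
\begin{equation}
0\le\mu^A(\nu,t)-\mu^0(\nu,t)\le\alpha\,(\eta A)^\nu r_\star^t .
\label{eq:moments}
\end{equation}
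The difference is zero when $|\nu|\le6$, and $\mu^0$ does not depend on $A$.
\end{lemma}

\begin{proof}
Fix $s$. The $L+1$ levels $r_{lK_0+s}$ are equally spaced, and $r_\star$ lies
within $L+1$ spacings of each of them. Lagrange interpolation therefore gives
reals $\omega_{s,l}$, of absolute value at most $(L+1)^L$, with
$\sum_l\omega_{s,l}\,r_{lK_0+s}^t=r_\star^t$ for $t\le L$. Put
\[
w_{lK_0+s}=\omega_{s,l}\,\ell_{a(s)}(D^{25}A).
\]
Because $\Gamma_\star=\gamma D^{25}A$, Lemma~\ref{lem:newton} shows that
\[
0\le\sum_{c=1}^Kw_c\,\Gamma_c^\nu r_c^t\le\Gamma_\star^\nu r_\star^t,
\]
with equality on the right when $|\nu|\le6$. In particular $\sum_cw_c=1$. Since
$|D^{25}A|\le D^{27}$, we also have
$\alpha|w_c|=O(D^{162-175})\le\frac1{4K}$ for large $x$. Setting
$p^A_c=\frac1{2K}-\alpha w_c$ for the decoys gives a distribution with the
stated properties. Only $\Gamma_\star$ depends on $A$, and $p^0_\star=0$, so
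$\mu^0$ does not depend on $A$.
\end{proof}

\subsection{The Random Matrix}

\begin{definition}[The hard distribution]
\label{def:prior}
Draw $A$. Given $A$, draw a type $\tau_v\sim p^A$ independently for every row
and every column $v$. For a cell $(i,j)$ in block $b=(I,J)$, let
\[
P_{ij}=B_{ij}+W^A_b(\tau_i,\tau_j),\qquad B_{ij}=\tfrac12+2h(I+J),
\]
where
\begin{equation}
W^A_b(c,c')=r_cr_{c'}+\one[c=c']\,\frac{\Gamma_{c,b}}{p^A_c}.
\label{eq:kernel}
\end{equation}
\end{definition}

\begin{lemma}[Double monotonicity]
\label{lem:monotone}
The matrix $P$ always lies in $\cP_n$ and has entries in $[0.5,0.7]$. The
function $W^A_b$ vanishes when either argument is $0$. Moreover,
\begin{equation}
P_{ij}=B_{ij}+h\,\xi_{ij}+\zeta_{ij},\qquad
\xi_{ij}=A_b\,\one[\tau_i=\tau_j=\star],\qquad 0\le\zeta_{ij}\le\sigma .
\label{eq:split}
\end{equation}
\end{lemma}

\begin{proof}
The vanishing follows from $r_0=0$ and $\Gamma_0=0$. For $c\le K$ and $c'\ge1$,
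\[
\frac{\Gamma_{c,b}}{p^A_c}\le6\gamma\cdot4K\le(r_{c+1}-r_c)\,r_{c'} .
\]
Hence $W^A_b(c,c')\le r_{c+1}r_{c'}\le W^A_b(c+1,c')$. By symmetry $W^A_b$ is
non-decreasing in both arguments, and it is at most $\sigma$ except at
$(\star,\star)$, where it equals $\sigma+hA_b$. This proves \eqref{eq:split}
and gives $0\le W^A_b\le2h$.

Order the rows by group and then by type, and do the same for the columns.
Within a group, monotonicity follows from that of $W^A_b$. Between groups it
holds because $B$ increases by at least $2h$. Finally,
$P_{ij}\le\frac12+4hD=0.7$.
\end{proof}

\subsection{Cancellation on Small Trees}

Regard the rows and columns as $2n$ distinct vertices. An \emph{edge} is a
triple $e=(i,j,l)$ with $1\le l\le N$. It joins row $i$ to column $j$, lies in a
block $b(e)$, and carries $Y_e=Y^{(l)}_{ij}$, $P_e=P_{ij}$, $B_e=B_{ij}$ and
$W_e=P_e-B_e$. A \emph{graph} $H$ is a set of edges, $|H|$ is their number, and
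$V(H)$ is the set of their endpoints. Two parallel edges form a cycle, and a
graph consisting of just two parallel edges is a \emph{double edge}. Define
\[
W^H=\prod_{e\in H}W_e,\qquad T^A(H)=\E[W^H\mid A].
\]
The types are independent given $A$, so $T^A$ factorises over connected
components.

\begin{lemma}[Tree moments]
\label{lem:tree}
For each tree $C$ with $|C|\le L$ there is a number $T^0(C)\ge0$, independent of
$A$, such that
\[
0\le T^A(C)-T^0(C)\le2\cdot4^L\,\alpha\prod_{e\in C}\eta\,(A_{b(e)}+q).
\]
If $|C|\le6$, then $T^A(C)=T^0(C)$.
\end{lemma}

\begin{proof}
Expand $W^C$ using \eqref{eq:kernel}, and let $F\subseteq C$ be the set of edges
that take the second term. Let $S$ be a component of the forest $(V(C),F)$,
possibly a single vertex. Let $\nu(S)$ count the edges of $S$ in each block, and
let $t(S)$ be the number of edges of $C\setminus F$ that touch $S$. Each of the
latter has exactly one endpoint in $S$, because $C$ is a tree.

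The term for $F$ vanishes unless all vertices of $S$ have a common type $c$. If
$S$ has $s$ vertices, this has probability $(p_c^A)^s$, while the $s-1$ edges of
$S$ contribute $\Gamma_c^{\nu(S)}(p_c^A)^{-(s-1)}$. Therefore
\[
T^A(C)=\sum_{F\subseteq C}\ \prod_S\mu^A\bigl(\nu(S),t(S)\bigr).
\]
Define $T^0(C)$ by the same formula with $\mu^0$. If $|C|\le6$, the two
expressions agree by Lemma~\ref{lem:freq}.

In general, write $\mu^A=\mu^0+(\mu^A-\mu^0)$ and multiply out. Then
$T^A(C)-T^0(C)$ is a sum of at most $2^{|C|}2^{|C|+1}$ non-negative products,
each containing at least one factor $\mu^A-\mu^0$. Bound those factors by
\eqref{eq:moments}, and the others by
$\mu^0(\nu,t)\le(6\gamma)^{|\nu|}r_\star^t$. Since
$\sum_St(S)=2|C\setminus F|$, the powers of $r_\star$ multiply to
$\sigma^{|C\setminus F|}$. By \eqref{eq:sigma}, each edge contributes at most
$\eta(A_{b(e)}+q)$, and at least one factor $\alpha$ remains.
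\end{proof}

For a double edge $C$ in block $b$, \eqref{eq:split} and \eqref{eq:sigma} give
\begin{equation}
T^A(C)=\E[W_e^2\mid A]=\eta^2(A_b+\vartheta^A_b),\qquad
0\le\vartheta^A_b\le2\alpha q+q^2\le3q^2 .
\label{eq:double}
\end{equation}
Set $T^0(C)=q\eta^2$ for double edges, and $T^0(C)=0$ for every other connected
graph not covered by Lemma~\ref{lem:tree}. The \emph{centred moment} of a
connected graph is
\[
\Delta^A(C)=T^A(C)-T^0(C)\in[-1,1].
\]

% ============================================================
\section{The Brier Score: Proof of the Lower Bound}
\label{sec:lower}

Fix a cell $(i,j)$ and write $\xi=\xi_{ij}$. We show that no polynomial of
degree $k$ is appreciably correlated with $\xi$.

\subsection{Two Independent Patterns}

Let $\cC$ be the set of non-empty connected graphs with at most $k$ edges. Let
$\cR$ be the set of graphs with at most $k$ edges in which every component
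contains $i$ or $j$; it includes the empty graph. For $G\in\cR$ put
$\rho^A(G)=\E[\xi W^G\mid A]$. On functions on $\cC$, or on $\cR$, we use the
inner product
\[
\langle u,v\rangle=\sum_G20^{|G|}u(G)v(G).
\]

\begin{lemma}[Overlap bounds]
\label{lem:overlap}
Let $A'$ be an independent copy of $A$. With probability at least
$1-e^{-x^3/4}$,
\[
|\langle\Delta^A,\Delta^{A'}\rangle|=O(x^{-3})
\qquad\text{and}\qquad
0\le\langle\rho^A,\rho^{A'}\rangle\le2\alpha^4 .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a typical event.} Suppose that every row and column of the
$D\times D$ arrays $A$ and $A'$ has at most $2qD$ ones, that every row and
column of their entrywise product has at most $2q^2D$ ones, and that
\begin{equation}
\Bigl|\sum_b(A_b-q)(A'_b-q)\Bigr|\le q^3D^2 .
\label{eq:centred}
\end{equation}
Since $q^2D=x^3$, the Chernoff and Bernstein inequalities bound the probability
of failure by $6De^{-x^3/3}+2e^{-x^6/3}\le e^{-x^3/4}$. On this event, the sum
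of $(A_b+q)(A'_b+q)$ along any row or column of blocks is at most $7q^2D$. Hence,
summing over the $n$ cells in any row or column of $P$, with $b$ the block of
the cell,
\begin{equation}
\sum\eta^2(A_b+q)(A'_b+q)\le7nq^2\eta^2\le\kappa:=\frac{x^{-21}}{50}.
\label{eq:kappa}
\end{equation}

\emph{Step 2: a kernel.} Let $\Omega$ be the finite set of triples $(v,c,c')$,
with $v$ a vertex and $c,c'$ types. Give $(v,c,c')$ the mass
$p^A_cp^{A'}_{c'}$, so that the total mass is $2n$. Define a symmetric kernel by
\[
\Phi\bigl((v,c,c'),(\bar v,\bar c,\bar c')\bigr)
=W^A_b(c,\bar c)\,W^{A'}_b(c',\bar c')
\]
if $v$ and $\bar v$ are a row and a column meeting in block $b$, and by $\Phi=0$
otherwise. We claim that
\begin{equation}
0\le\Phi\le\kappa,\qquad
\sup_z\int\Phi(z,\bar z)\,d\bar z\le\kappa,\qquad
\iint\Phi^2\le x^4 .
\label{eq:phi}
\end{equation}
The first bound holds because $\Phi\le4h^2$. The second follows from
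\eqref{eq:kappa}, because
$\sum_{\bar c}p^A_{\bar c}W^A_b(c,\bar c)\le\sigma+\eta A_b\le\eta(A_b+q)$. For
the third, \eqref{eq:double} and $3q^2\le q$ give
\[
\iint\Phi^2\le2g^2\eta^4\sum_b(A_b+q)(A'_b+q)\le14\,(nq\eta^2)^2\le x^4 .
\]
By the second bound, all eigenvalues of $\Phi$ lie in $[-\kappa,\kappa]$.
Consequently
\begin{equation}
\operatorname{tr}\Phi^s\le x^4\kappa^{s-2}\qquad(s\ge2).
\label{eq:trace}
\end{equation}

\emph{Step 3: shapes.} A \emph{shape} with $m$ edges is a list of $m$ pairs of
abstract vertices from $\{1,\dots,k+2\}$, each pair carrying an index in
$\{1,\dots,N\}$. Every graph in $\cC$ or $\cR$ is obtained from some shape by an
injective assignment of actual vertices to its abstract vertices. The number of
shapes with $m$ edges, multiplied by the weight $20^m$, is at most $\lambda^m$,
where
\[
\lambda=20N(k+2)^2\le21x^3,\qquad\text{so that}\qquad
\lambda\kappa\le\tfrac12x^{-18}.
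\]
For a fixed shape, the sum of $T^A(C)T^{A'}(C)$ over the injective assignments
is at most the integral of $\prod_{\text{edges}}\Phi$, with one variable in
$\Omega$ for each vertex of the shape. Indeed, the injective assignments
contribute exactly that sum to the integral, and the other contributions are
non-negative. By \eqref{eq:phi}, integrating out a leaf costs a factor of at
most $\kappa$, and so does deleting an edge.

\emph{Step 4: the first inner product.} We split $\cC$ into five classes.
\begin{enumerate}
\item[(a)] Trees with at most $6$ edges contribute $0$, by
Lemma~\ref{lem:tree}.

\item[(b)] For trees with $7\le m\le L$ edges, apply Lemma~\ref{lem:tree} to
both $A$ and $A'$, and sum out leaves one at a time using \eqref{eq:kappa}. The
last vertex has $2n$ choices. By \eqref{eq:params}, the total is
\[
O(n\alpha^2)\sum_{m\ge7}(\lambda\kappa)^m=O(x^{123-126})=O(x^{-3}).
\]

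\item[(c)] Trees with more than $L$ edges have $\Delta^A=T^A$. They contribute
at most $2n\sum_{m>L}(\lambda\kappa)^m=O(x^{17273-18018})$.

\item[(d)] Graphs with a cycle and $m\ge3$ edges also have $\Delta^A=T^A$.
Choose a cycle of the shape, of length $s\ge2$, and extend it to a connected
spanning subgraph with no other cycle. Delete the remaining edges, integrate out
leaves, and apply \eqref{eq:trace} to the cycle. The integral is at most
$x^4\kappa^{m-2}$, so the total is at most
\[
x^4\lambda^2\sum_{m\ge3}(\lambda\kappa)^{m-2}=O(x^{-8}).
\]

\item[(e)] The remaining graphs are double edges. Each cell supports the same
number of them, and that number is at most $N^2$. By \eqref{eq:double}, their
total contribution has absolute value at most
\[
400N^2g^2\eta^4\,
\Bigl|\sum_b(A_b-q+\vartheta^A_b)(A'_b-q+\vartheta^{A'}_b)\Bigr| .
\]
The sum is $O(q^3D^2)$, by \eqref{eq:centred}, the bound
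$\vartheta\le3q^2$, and the bound $\sum_b|A_b-q|\le3qD^2$, which also holds for
$A'$. The contribution is therefore
$O\bigl(N^2q\,(nq\eta^2)^2\bigr)=O(x^{-17})$.
\end{enumerate}

\emph{Step 5: the second inner product.} For graphs in $\cR$, assign two
abstract vertices to $i$ and $j$. Since $0\le\xi\le\one[\tau_i=\tau_j=\star]$,
the sum of $\rho^A\rho^{A'}$ over the assignments of a shape is at most
$\alpha^4$ times the integral with those two variables fixed at
$(i,\star,\star)$ and $(j,\star,\star)$. Choose a spanning forest consisting of
one tree rooted at $i$ and one rooted at $j$. Deleting the other edges and
integrating out leaves bounds the integral by $\kappa^m$. Hence
$\langle\rho^A,\rho^{A'}\rangle\le\alpha^4\sum_{m\ge0}(\lambda\kappa)^m
\le2\alpha^4$.
\end{proof}

\subsection{A Dual Certificate}

\begin{proposition}[Correlation bound]
\label{prop:corr}
Every polynomial $f$ of degree at most $k$ in the labels satisfies
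$\E[f\xi]\le10\,\alpha^2\,(\E f^2)^{1/2}$.
\end{proposition}

\begin{proof}
We construct a random variable $U$ with $\E U^2\le100\alpha^4$ and
$\E[fU]=\E[f\xi]$ for all such $f$. The claim then follows from the
Cauchy--Schwarz inequality.

\emph{Step 1: coefficients.} For $0\le d\le k$, define functions on $\cC^d$ and
on $\cR\times\cC^d$ by
\[
M_d(C_1,\dots,C_d)=\E\prod_{s=1}^d\Delta^A(C_s),\qquad
X_d(G;C_1,\dots,C_d)=\E\Bigl[\rho^A(G)\prod_{s=1}^d\Delta^A(C_s)\Bigr].
\]
The graphs here need not be disjoint. With product weights on these spaces,
\[
\|M_d\|^2=\E\bigl[\langle\Delta^A,\Delta^{A'}\rangle^d\bigr],\qquad
\|X_d\|^2=\E\bigl[\langle\rho^A,\rho^{A'}\rangle
\langle\Delta^A,\Delta^{A'}\rangle^d\bigr].
\]
There are at most $(Nn^2+1)^k$ graphs with at most $k$ edges, so both inner
products are always at most $e^{O(x\log x)}$ in absolute value. The exceptional
event of Lemma~\ref{lem:overlap} thus contributes at most
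$e^{O(x^2\log x)-x^3/4}$ to either expectation. For large $x$ this is smaller
than both $\alpha^4$ and $(8k)^{-2k}$. Outside that event,
$|\langle\Delta^A,\Delta^{A'}\rangle|\le(8k)^{-2}$. Therefore
\begin{equation}
\|M_d\|\le(4k)^{-d},\qquad\|X_d\|\le2\alpha^2\qquad(0\le d\le k).
\label{eq:MX}
\end{equation}

Since $M_0=1$, we can define functions $u_d$ on $\cR\times\cC^d$ recursively by
\begin{equation}
X_d(G;C_1,\dots,C_d)=\sum_{S\subseteq\{1,\dots,d\}}
u_{|S|}\bigl(G;(C_s)_{s\in S}\bigr)\,M_{d-|S|}\bigl((C_s)_{s\notin S}\bigr).
\label{eq:recursion}
\end{equation}
Each $u_d$ is symmetric in $C_1,\dots,C_d$. By \eqref{eq:MX} and
$\binom dl\le k^l$,
\[
\|u_d\|\le2\alpha^2+\sum_{l=1}^d4^{-l}\|u_{d-l}\|,
\]
so $\|u_d\|\le3\alpha^2$ by induction.

The identity \eqref{eq:recursion} remains true for the uncentred moments:
\begin{equation}
\E\Bigl[\rho^A(G)\prod_{s=1}^dT^A(C_s)\Bigr]
=\sum_Su_{|S|}\bigl(G;(C_s)_{s\in S}\bigr)\,\E\prod_{s\notin S}T^A(C_s).
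\label{eq:uncentred}
\end{equation}
To see this, substitute $T^A=\Delta^A+T^0$ on both sides and group the terms by
the set of indices that take the deterministic factor $T^0$. Within each group,
the equality is \eqref{eq:recursion} for the remaining indices.

\emph{Step 2: the variable $U$.} Every graph $G$ with at most $k$ edges splits
uniquely into a graph $G_0\in\cR$ and components $C_1,\dots,C_d$ that avoid $i$
and $j$. Put $u_G=u_d(G_0;C_1,\dots,C_d)$ and
\[
\psi_G=\prod_{e\in G}\frac{Y_e-P_e}{P_e(1-P_e)}
\prod_{v\in V(G)\cup\{i,j\}}2\cdot\one[\tau_v=0],\qquad
U=\sum_{|G|\le k}u_G\,\psi_G .
\]
Given $A$ and the types, the variables $Y_e-P_e$ are independent and centred, so
the $\psi_G$ are orthogonal. Since $P_e(1-P_e)\ge\frac15$ and $p_0^A=\frac12$,
we have $\E\psi_G^2\le5^{|G|}2^{2|G|+2}=4\cdot20^{|G|}$. A graph with $d$
components avoiding $i$ and $j$ corresponds to $d!$ ordered tuples. Hence
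\[
\E U^2\le4\sum_{d=0}^k\frac{\|u_d\|^2}{d!}\le100\,\alpha^4 .
\]

\emph{Step 3: matching.} The labels are binary, so the functions
$\chi_H=\prod_{e\in H}(Y_e-B_e)$ with $|H|\le k$ span the polynomials of degree
at most $k$. Split $H$ into $H_0\in\cR$ and $C_1,\dots,C_d$ as above. Then
$\E[\xi\chi_H]=\E[\xi W^H]$ is the left side of \eqref{eq:uncentred}, with $H_0$
in place of $G$. On the other hand,
\[
\E[\psi_G\chi_H\mid A,\tau]=\one[G\subseteq H]\;W^{H\setminus G}
\prod_{v\in V(G)\cup\{i,j\}}2\cdot\one[\tau_v=0].
\]
By Lemma~\ref{lem:monotone}, this vanishes if an edge of $H\setminus G$ touches
$V(G)\cup\{i,j\}$. So only the graphs $G=H_0\cup\bigcup_{s\in S}C_s$ contribute.
For these, conditional independence of the types and $p^A_0=\frac12$ give
$\E[\psi_G\chi_H]=\E\prod_{s\notin S}T^A(C_s)$. Thus $\E[U\chi_H]$ is the right
side of \eqref{eq:uncentred}, and it equals $\E[\xi\chi_H]$.
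\end{proof}

\subsection{From Correlation to Risk}
\label{sec:finish}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
First let $n=x^{17273}$ and $N,k\le x$. For a cell $(i,j)$, the polynomial
$f=(\hat P_{ij}-B_{ij})/h$ has degree at most $k$. Since $\E\xi^2=q\alpha^2$,
Proposition~\ref{prop:corr} gives
\[
\E(f-\xi)^2\ge\E f^2-20\alpha^2(\E f^2)^{1/2}+q\alpha^2
\ge q\alpha^2-100\alpha^4=(1-o(1))\,q\alpha^2 .
\]
By \eqref{eq:split}, $\hat P_{ij}-P_{ij}=h(f-\xi)-\zeta_{ij}$, and
$|\zeta_{ij}|\le q\eta=o(\sqrt q\,\eta)$. For large $x$, the triangle inequality
and \eqref{eq:params} therefore yield
\begin{equation}
\E(\hat P_{ij}-P_{ij})^2\ge\frac{q\eta^2}2=\frac{n^{-1+2/17273}}{800}.
\label{eq:cell}
\end{equation}

For general $n$, take the largest $x$ with $n_0=x^{17273}\le n$. Then
$n_0/n\to1$, and $n^\delta\le x$ for large $n$. Pad the $n_0\times n_0$ matrix
with rows and columns equal to $\frac12$. Its entries are at least $\frac12$, so
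the padded matrix lies in $\cP_n$. The new labels are independent fair coins.
Averaging an estimator over them increases neither its degree nor its squared
error, so \eqref{eq:cell}, with $n_0$ in place of $n$, holds on the $n_0^2$
original cells. Since $2/17273>2\delta$, the theorem follows.
\end{proof}

\subsection{Tournaments and Other Observation Models}

A matrix $Q\in[0,1]^{n\times n}$ with $Q_{ij}+Q_{ji}=1$ is \emph{strongly
stochastically transitive} if its rows are totally ordered by entrywise
comparison. Item $i$ beats item $j$ with probability $Q_{ij}$, independently
across comparisons.

\begin{corollary}[Stochastically transitive tournaments]
\label{cor:sst}
For large $n$ there is a distribution on SST matrices under which every
estimator of degree at most $n^\delta$, based on at most $n^\delta$ comparisons
of each pair, satisfies $n^{-2}\,\E\|\hat Q-Q\|_F^2\ge n^{-1+2\delta}$.
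\end{corollary}

\begin{proof}
Take the largest $x$ with $2n_0\le n$, where $n_0=x^{17273}$, and draw $P$ as in
Definition~\ref{def:prior}. For $i,j\le n_0$, put $Q_{i,n_0+j}=P_{ij}$ and
$Q_{n_0+j,i}=1-P_{ij}$. Set all other entries to $\frac12$. The first $n_0$ rows
form a chain above the constant row $\frac12$, and the next $n_0$ rows form a
chain below it, so $Q$ is SST. Average over the comparisons that are fair coins,
and apply \eqref{eq:cell} to the $n_0^2=(\frac14-o(1))n^2$ entries taken from
$P$.
\end{proof}

\begin{remark}[Poisson sampling and Gaussian noise]
If each cell is observed a $\mathrm{Poisson}(1)$ number of times, condition on
the counts. With probability $1-o(1)$ they are all at most $x$, and then
\eqref{eq:cell} applies.

If instead $Y_e=P_e+Z_e$ with independent standard Gaussian $Z_e$, let graphs be
multisets of edges. Use the Hermite products
$\chi_H=\prod_e\mathrm{He}_{H_e}(Y_e-B_e)$, and replace the first product in
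$\psi_G$ by $\prod_e\mathrm{He}_{G_e}(Z_e)/G_e!$. In Step~3 of
Proposition~\ref{prop:corr}, the factor $W^{H\setminus G}$ becomes
$\prod_e\binom{H_e}{G_e}W_e^{H_e-G_e}$. The inert type again forces $G$ to be a
union of components of $H$, and the rest of the proof is unchanged.
\end{remark}

\begin{remark}[The role of the hidden pattern]
The bound does not come from an inability of polynomials to represent rare
events. Suppose that $A$ is revealed. Let $S_v$ be the average of
$(Y^{(1)}_{ij}-B_{ij})/\eta$ over the cells of row or column $v$ that lie in
active blocks. For typical $A$, Hoeffding's inequality and \eqref{eq:params}
show that, given $\tau_v$, the difference $S_v-\one[\tau_v=\star]$ is
sub-Gaussian on the scale $1/x$. For a large constant $t$, the estimator
$B_{ij}+hA_b(S_iS_j)^t$ then has risk
$O(q\eta^2x^{-2}+\sigma^2)=O(1/n)$. So constant degree suffices once the pattern
is known.
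\end{remark}

% ============================================================
\section{Synthesis}
\label{sec:synthesis}

Table~\ref{tab:summary} collects the rates.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
Criterion & Minimax & Polynomial time & Low-degree barrier\\
\midrule
Discrimination ($\theta=1/2$) & $n^{-1/2}$ & $n^{-1/2}$ & --\\
Row or column ranking (linear $w$) & $n^{-1/2}$ & $n^{-1/2}$ & --\\
Brier score, one order known & $n^{-1}$ & $n^{-1}$ & --\\
Brier score, both orders unknown & $n^{-1}$ & $n^{-5/6}$ & $n^{-1+2\delta}$\\
\bottomrule
\end{tabular}
\caption{Excess risks over $\cP_n$, up to factors $n^{o(1)}$. The first two rows
are Proposition~\ref{prop:easy}. The efficient Brier rates are those of
\citet{liu2020} and \citet{pilliat2023,pilliat2024}, in their sampling models.
The last entry is Theorem~\ref{thm:main}.}
\label{tab:summary}
\end{table}

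Two points explain the pattern. First, discrimination and ranking regret are
controlled by the $\ell_1$ error of the scores. For comparable rows, the
$\ell_1$ distance is the difference of the row sums, which is easy to estimate.
The Brier score also depends on where in the row the difference lies.

Second, the obstruction needs both axes. In Definition~\ref{def:prior}, knowing
the special columns would expose the special rows, and conversely. When neither
set is known, the natural starting point is the pattern $A$, and the decoys
remove the low-order statistics that would reveal it.

% ============================================================
\section{Conclusion}
\label{sec:conclusion}

For doubly monotone label matrices, sorting gives near-optimal discrimination
and ranking together with small reliability error. The optimal Brier rate
\eqref{eq:benchmark} is statistically attainable, but every estimator of degree
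$n^\delta$ misses it by a polynomial factor. The same holds for strongly
stochastically transitive tournaments.

Three questions are left open. The first is the best efficient rate. Our
constant is not optimised and is far too small to be seen in an experiment, and
a wide interval separates $n^{-1+2\delta}$ from $n^{-5/6}$. The second is
whether the barrier follows by reduction from a standard average-case
assumption, such as the planted clique conjecture. The third concerns
rectangular matrices: it would be useful to know for which ratios of examples to
labels the gap persists.

% ============================================================
\appendix
\section{Proof of Proposition~\ref{prop:easy}}
\label{app:easy}

Write $\hat P=\hat P^{\mathrm{sort}}=\Pi Y$, where $\Pi$ averages over the
blocks, and let $\|\cdot\|_1$ be the entrywise norm.

\paragraph{Noise.} For a fixed partition, $\|\Pi(Y-P)\|_F^2$ is a sum of at most
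$4n$ independent squares $S^2$. Each $S$ is sub-Gaussian with variance proxy
$\frac14$, so $\E e^{S^2}\le\sqrt2$. There are at most $(n!)^2$ possible
partitions, and Jensen's inequality gives
\[
\E\|\Pi(Y-P)\|_F^2\le\log\bigl((n!)^24^n\bigr)=O(n\log n).
\]
The level sets of $\hat P$ are unions of blocks, so $\hat P-\bar P$ is an
orthogonal projection of $\Pi(Y-P)$. This proves the bound on $\mathrm{REL}$. By
the Cauchy--Schwarz inequality, it also gives
$\E\|\Pi(Y-P)\|_1=O(n^{3/2}\sqrt{\log n})$.

\paragraph{Bias.} Arrange $P$ in the estimated orders, and let $P^*$ be its
monotone arrangement. Let $R_i$ and $\hat R_i$ be the row sums of $P$ and $Y$.
The $\ell_1$ distance between two rows of $P$ is the difference of their sums,
and sorting is an $\ell_1$ contraction. Correcting the row order therefore
changes the matrix by at most $2\sum_i|\hat R_i-R_i|$, whose mean is at most
$n^{3/2}$. The same holds for the columns, so $\E\|P-P^*\|_1\le2n^{3/2}$.

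The oscillations of $P^*$ within blocks sum to at most $1$ along each diagonal
of blocks. There are $O(\sqrt n)$ diagonals, and each block has $O(n)$ cells, so
$\|\Pi P^*-P^*\|_1=O(n^{3/2})$. Since $\Pi$ is an $\ell_1$ contraction, we
conclude that $\E\|\hat P-P\|_1=O(n^{3/2}\sqrt{\log n})$.

\paragraph{Regrets.} A cell with the wrong decision has
$|P_{ij}-\theta|\le|\hat P_{ij}-P_{ij}|$. In the definition of
$\mathrm{Rank}^{\mathrm{row}}_w$, replacing the factor $P_{ij}$ by $\hat P_{ij}$
gives a non-positive sum, and the differences of weights lie in $[-1,1]$. The
same applies to columns. All three criteria are thus at most
$n^{-2}\|\hat P-P\|_1$.

\paragraph{Lower bounds.} Let each row of $P$ be constant and equal to
$\frac12\pm\varepsilon$, with independent fair signs and
$\varepsilon=1/(10\sqrt n)$. Changing one sign changes the law of $Y$ by at most
$9n\varepsilon^2=0.09$ in Kullback--Leibler divergence. By Pinsker's inequality,
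any estimator takes the wrong decision in a given cell with probability at least
$\frac13$, at cost $\varepsilon n^{-2}$. Likewise, given that two rows have
opposite signs, it misorders them in a given column with probability at least
$\frac13$. For the linear weight, each such error costs $2\varepsilon n^{-3}$.
Summing gives $\Omega(\varepsilon)$ for $\mathrm{Disc}_{1/2}$ and for
$\mathrm{Rank}^{\mathrm{col}}_w$. Transposing gives the bound for rows. \qed

% ============================================================
\end{document}
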